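\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Coded Data Rebalancing with Small Files:\\ Limits and Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database is $r$-balanced if every bit of an $N$-bit file is kept at $r$ of its $K$ nodes and all nodes hold equally many bits. Krishnan, Lalitha and Natarajan showed that the least total load for restoring this property after a single node removal and after a single node addition is $\frac1{r-1}+1$. They attained it when $N$ is a multiple of $(r-1)(K+1)!/r!$. We attain the same load with $N=O(rK^3)$ for all $2\le r\le K-1$, an order that cannot be lowered in general. For $r\le K-3$ and $N$ above a constant multiple of $r^3K^2$, we show that this load is attainable if and only if $rN$ is divisible by $K(K-1)$, $K+1$, $K(r-1)$ and $2(r-1)$. We also study repeated rebalancing for $r\ge3$. Remaining optimal over every sequence of $t\le r/2$ removals requires at least $\frac19\binom rt$ subfiles, even with nonlinear codes. In contrast, for each fixed $0<\epsilon\le\frac12$ there is a structurally invariant family of databases with at most $Kr^{2/\epsilon}$ subfiles, addition load $1$ and removal load $O(r^{\epsilon-1})$.
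\end{abstract}

\section{Introduction}
Distributed file systems keep several copies of their data and try to spread these copies evenly. A departing node takes some copies with it, and an arriving node starts empty. In both cases the nodes must communicate to restore an even placement with the intended number of copies. This operation is called \emph{data rebalancing}.

Krishnan, Lalitha and Natarajan \cite{KLN} determined its cost on a broadcast link. With replication factor $r$, coding reduces the traffic after a removal by a factor of $r-1$, and no scheme does better. Their theorem assumes that the file size is a multiple of $(r-1)(K+1)!/r!$, where $K$ is the number of nodes. Vaishya, Chandramouli, Kale and Krishnan \cite{VCKK} lowered the file size to $2K(K^2-1)$ with a cyclic placement, but for $r\le 2K/3$ their coding gain is bounded by a constant.

In this work we show that the full gain is available at polynomial file size. For $r\le K-3$, we identify all file sizes above a polynomial threshold at which the optimal load is attainable. Like the main theorem of \cite{KLN}, this result concerns one removal or one addition. The databases of \cite{KLN} have the further property of \emph{structural invariance}: rebalancing leads to another member of the same family, so it can be repeated. We prove that invariance at the optimal load forces a number of subfiles that is exponential in $\min(r,K-r)$. We then construct invariant databases with polynomially many subfiles whose removal load is within a factor $O(r^\epsilon)$ of the optimum, for any fixed small $\epsilon>0$.

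Section \ref{sec:model} gives the model, and Section \ref{sec:results} states and discusses the results. Sections \ref{sec:ach} and \ref{sec:conv} contain the achievability and converse proofs. Section \ref{sec:inv} constructs the invariant family.

\section{System Model}\label{sec:model}
We use the model of \cite{KLN}. A file $W=\{W_1,\dots,W_N\}$ of $N$ bits is stored on the nodes $[K]=\{1,\dots,K\}$, which share a noiseless broadcast link. Node $i$ stores a subset $C_i\subseteq W$. The nodes storing a bit are its \emph{holders}, and they form its \emph{replica set}. A \emph{subfile} is a set of bits with a common replica set. We write $S-x$ and $S+x$ for $S\setminus\{x\}$ and $S\cup\{x\}$. Constants in $O(\cdot)$ are absolute from here on.

\begin{definition}[$r$-balanced database]
A database has replication factor $r$ if every replica set has size $r$. It is $r$-balanced if, in addition, $|C_i|=rN/K$ for all $i$.
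\end{definition}

\subsection{Node Removal}
Let $2\le r\le K-1$. When node $k$ is removed, each survivor $i$ broadcasts $X_i=\phi_i(C_i)\in\{0,1\}^{l_i}$, where $l_i\ge0$ and $\phi_i$ is an arbitrary function. From $C_i$ and the broadcasts, it must recover its contents in an $r$-balanced target database on $[K]-k$. The load is $L_{rem}=\sum_i l_i/|C_k|$.

\subsection{Node Addition}
When an empty node is added, the old nodes broadcast in the same way. All $K+1$ nodes must then recover their contents in an $r$-balanced target database. The load $L_{add}$ is the number of broadcast bits divided by $rN/(K+1)$.

\subsection{The Rebalancing Load and the File Size}
The \emph{rebalancing load} is $\max_k L_{rem}+L_{add}$. By \cite{KLN}, $L_{rem}\ge\frac1{r-1}$ and $L_{add}\ge1$, and the optimal load is $L^*(r)=\frac1{r-1}+1$.

\begin{definition}[Feasible file size]
A file size $N$ is feasible for $(K,r)$ if some $r$-balanced database of $N$ bits on $K$ nodes admits schemes with rebalancing load $L^*(r)$. The least feasible size is denoted by $N^*(K,r)$.
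\end{definition}

For successive removals we use the following notion, in which balance is not required.

\begin{definition}[$t$-robust database]
Every database with replication factor $r$ is $0$-robust. It is $t$-robust if, for every node $k$, the survivors can reach a $(t-1)$-robust database by broadcasting at most $|C_k|/(r-1)$ bits after $k$ is removed.
\end{definition}

\section{Coded Data Rebalancing with Small Files}\label{sec:results}
Let $N_0(K,r)$ be the least positive integer $N$ such that
\begin{equation}\label{eq:div}
rN\ \text{ is divisible by each of }\ K(K-1),\quad K+1,\quad K(r-1),\quad 2(r-1).
\end{equation}
The solutions of \eqref{eq:div} are the multiples of $N_0(K,r)$. Our main result is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $2\le r\le K-3$, and let $N$ satisfy \eqref{eq:div}. If $N\ge\kappa r^3K^2$, then $N$ is feasible. If $(r-1)K(K-1)$ divides $rN$, then $N\ge\kappa r^2K^2$ suffices.
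\item[(b)] For $2\le r\le K-1$, every feasible $N$ satisfies \eqref{eq:div}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For all $2\le r\le K-1$ we have $N^*(K,r)=O(rK^3)$. Moreover, for an absolute constant $c>0$:
\begin{enumerate}
\item[(i)] if $2\le r\le cK$, every multiple of $(r-1)K(K^2-1)$ is feasible;
\item[(ii)] if $2\le r\le cK^{1/4}$, the feasible sizes are exactly the multiples of $N_0(K,r)$, so $N^*(K,r)=N_0(K,r)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Multiples of $(r-1)K(K^2-1)$ meet all the divisibility conditions in Theorem \ref{thm:main}(a). For $r\le K-3$ they are therefore feasible from $\kappa r^2K^2$ onwards, which gives the order bound and (i). For $r\ge K-2$, the size $(r-1)(K+1)!/r!$ of \cite{KLN} is already $O(rK^3)$. Part (ii) follows from $N_0(K,r)\ge K(K^2-1)/(2r)$.
\end{IEEEproof}

The next two results concern repeated rebalancing.

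\begin{theorem}\label{thm:lower}
Let $r\ge3$ and $1\le t\le r/2$. Every $t$-robust database has at least $\frac19\binom rt$ distinct replica sets.
\end{theorem}

\begin{theorem}\label{thm:inv}
Let $2\le q<r$ be integers, and define $h\ge1$ by $q^h<r\le q^{h+1}$. There are explicit $r$-balanced databases $\mathcal D_K$, $K\ge r$, with $F_K\le Kr^{2h}$ subfiles of equal size, that have the following properties up to relabelling of nodes and bits.
\begin{enumerate}
\item[(a)] If $F_K$ and $F_{K+1}$ divide $N$, a node addition takes $\mathcal D_K$ to $\mathcal D_{K+1}$ with $L_{add}=1$.
\item[(b)] If $K>r$, and $F_K$ and $F_{K-1}$ divide $N$, the removal of any node takes $\mathcal D_K$ to $\mathcal D_{K-1}$ with $L_{rem}=O(h^2q/r)$.
\end{enumerate}
For each $K>r$, some $N\le K^3r^{4h}$ meets both conditions.
\end{theorem}

We make four observations on these results.
\begin{itemize}
\item \emph{\underline{Tightness of the order:}} From \eqref{eq:div},
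\[
N_0(K,r)\ge\frac{(r-1)K(K^2-1)}{2\gcd(r,K(K^2-1))\gcd(r-1,K^2-1)}.
\]
Hence $N^*(K,r)=\Theta(rK^3)$ whenever the two greatest common divisors are bounded. For $K=2r+2$ they divide $6$ and $15$. In that case $N^*=\Theta(K^4)$, whereas the file size in \cite{KLN} is $K^{\Theta(K)}$.
\item \emph{\underline{A parity obstruction:}} The first three conditions in \eqref{eq:div} say that storage sizes and traffic are whole numbers of bits. The fourth does not follow from them. For $K=11$ and $r=5$ it excludes $N=132$, which passes the other three.
\item \emph{\underline{The cost of structural invariance:}} In a family that is closed under optimal removals down to $r$ nodes, the database on $K$ nodes is $(K-r)$-robust. For $r\ge3$ it therefore has at least $2^t/9$ subfiles, where $t=\min(K-r,\lfloor r/2\rfloor)$. So Corollary \ref{cor} cannot hold in general for invariant families.
\item \emph{\underline{Invariance near the optimum:}} For $r\ge3$ and $0<\epsilon\le\frac12$, the choice $q=\lceil r^\epsilon\rceil$ gives at most $Kr^{2/\epsilon}$ subfiles and $L_{rem}=O(\epsilon^{-2}r^{\epsilon-1})$. The choice $q=2$ gives $Kr^{O(\log r)}$ subfiles and $L_{rem}=O(\log^2r/r)$. These bounds hold at each step of any sequence of operations, provided that $F_n$ divides $N$ for each node count $n$ visited. We do not claim that this tradeoff is optimal.
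\end{itemize}

\begin{example}
The main device in Theorem \ref{thm:main} is a small database in which the destination of some data can be chosen at no cost. Let $r=3$. Take seven subfiles of two bits each, indexed by their replica sets:
\[
W_{123},\qquad W_{124},\ W_{134},\ W_{234},\qquad W_{125},\ W_{135},\ W_{235}.
\]
If node $1$ is removed, ten bits need a new holder. Nodes $2,3,4$ can acquire $W_{134},W_{124},W_{123}$, respectively, by sending one XOR bit each. Node $5$ then sends $W_{135}\oplus W_{125}$, which serves nodes $2$ and $3$. The total is five bits, so the load is $\frac12$. Exchanging the roles of nodes $4$ and $5$ has the same cost, but sends $W_{123}$ to node $5$. Many such choices together let us balance the target database exactly.
\end{example}

\subsection{Related work}
The closest results are those of \cite{KLN} and \cite{VCKK}. The cyclic databases of \cite{VCKK} are structurally invariant and have only $K$ subfiles. In our normalization, their removal load is at least $\frac{r-1}{2r}$ for $r\le2K/3$. Sushena Sree and Krishnan \cite{SK} attain $L^*(r)$ with random placement in the limit of large files, with balance holding in expectation. Theorem \ref{thm:inv} starts from the cyclic placement and adds gaps whose lengths behave like the digits of a counter.

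Our transmissions in Theorem \ref{thm:main} use the XOR exchange of coded distributed computing \cite{LMYA}, as do those of \cite{KLN}. The entropy induction in Section \ref{sec:conv} is also from \cite{LMYA}, and general forms of the resulting bound appear in \cite{YLMA,KNL}. What we add to it is an analysis of the case of equality.

Placing the blocks of Section \ref{sec:comp} on the small $2$-designs of Kuperberg, Lovett and Peled \cite{KLP} would give some polynomial file size, with an unspecified exponent and extra divisibility conditions. We instead correct an approximate design with flexible components, in the spirit of absorption methods in design theory \cite{Kee}. The approximate design comes from the recent solution of the Koml\'os problem \cite{GFL,KL}, combined with the rounding method of \cite{LSV}.

\section{Achievability of Theorem \ref{thm:main}}\label{sec:ach}
We use three known results.
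\begin{enumerate}
\item[(F1)] For any $v_1,\dots,v_n\in\mathbb R^m$ of Euclidean norm at most $1$, there are signs with $\|\sum_i\pm v_i\|_\infty=O(1)$ \cite{GFL,KL}.
\item[(F2)] There is a constant $K_0$ such that, for each $K\ge K_0$, some $20$-regular simple graph on $K$ vertices has at least $5|J|$ edges leaving every set $J$ of at most $K/2$ vertices \cite{Bol}.
\item[(F3)] Let integers $n_x$ be assigned to the vertices of a multigraph, with sum equal to its number of edges. If $\sum_{x\in J}n_x$ is at least the number of edges inside $J$ for every $J$, then some orientation has in-degrees $n_x$ \cite{Hak}.
\end{enumerate}
We also need two standard lemmas, which are proved in the Appendix.

\begin{lemma}[Data exchange]\label{lem:ex}
Let $Q$ be a set of $r$ nodes, where each $j\in Q$ wants $d_j$ bits that are stored at all nodes of $Q-j$. If $a=\sum_jd_j/(r-1)$ is an integer and $a\ge\max_jd_j$, then $a$ broadcast bits suffice.
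\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $Z_1,\dots,Z_n$ be finitely supported random vectors of Euclidean norm at most $R$. There are values $z_i$ in their supports with $\|\sum_i(z_i-\mathbb EZ_i)\|_\infty=O(R)$.
\end{lemma}

\subsection{Three components}\label{sec:comp}
A \emph{packet} is a subfile of $r-1$ bits. Lemma \ref{lem:ex} applies when all nodes of $Q$, or all but one, want one packet each. In each component below, every bit of a removed node $k$ reaches exactly one new holder through Lemma \ref{lem:ex}. The cost is therefore one broadcast bit for every $r-1$ delivered bits.

\subsubsection{Blocks}
A block on an $(r+1)$-set $B$ has one packet on $B-x$ for each $x\in B$. Each node of $B$ stores $r$ packets. If $k\in B$, an exchange on $B-k$ gives each node of $B-k$ one new packet.

\subsubsection{Switches}
A switch has a \emph{core} $A$ of $r$ nodes and a pair $e=\{j,j'\}$ of \emph{ends} outside $A$. It has one packet on $A$, and one packet on each of $A-x+j$ and $A-x+j'$ for each $x\in A$. Of these $2r+1$ packets, a core node stores $2r-1$ and an end stores $r$.

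If $k$ is an end, an exchange on $A$ gives each core node one packet. If $k\in A$, we run exchanges on $A-k+j$ and $A-k+j'$, and each node of $A-k$ gains two packets. The packet on $A$ can be included in either exchange, so \emph{we may choose which end gains it}.

\subsubsection{Frames}
A frame consists of an $(r+2)$-set $\Omega$, four distinct \emph{corners} $(x,x';y,y')$ in $\Omega$, and the four blocks on $\Omega-x$, $\Omega-x'$, $\Omega-y$ and $\Omega-y'$. Define a function on unordered pairs of nodes by
\[
\tau(x,x';y,y')=[xy]+[x'y']-[xy']-[x'y],
\]
where $[uv]$ is the indicator of $\{u,v\}$. To \emph{twist} the frame is to add $\tau(\{u,v\})$ to the number of bits on $\Omega\setminus\{u,v\}$, for each pair of corners. This changes neither the total size nor the storage of any node.

Suppose that the frame is twisted and $k\in\Omega\setminus\{y,y'\}$. Bits with equal replica sets are interchangeable, so we may regard the changes as made in the blocks on $\Omega-x$ and $\Omega-x'$. In the first block, $y$ now lacks $r$ bits and $y'$ lacks $r-2$. In the second, the reverse holds. Lemma \ref{lem:ex} still applies, with $a=r$. If $k$ is not a corner, the changes in the gains cancel. If $k\in\{x,x'\}$, only one of these two blocks contains $k$. The case $k\in\{y,y'\}$ is symmetric. In every case,
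\begin{equation}\label{eq:twist}
\text{twisting changes the gain of survivor $v$ by }-\tau(\{k,v\})\text{ bits.}
\end{equation}

\subsection{A family of distributed databases}
Let $N$ be as in Theorem \ref{thm:main}(a). By \eqref{eq:div}, the numbers
\[
U=\frac N{r-1},\qquad d=\frac{rN}{K(K-1)}
\]
are integers, and $K$ divides $rU$. After a removal, each survivor has to gain $d$ bits. Put $\rho=0$ if $r-1$ divides $d$, and $\rho=r-2$ otherwise. With $\Delta=(\rho+1)r$, the hypothesis gives
\begin{equation}\label{eq:big}
U\ge\kappa\Delta K^2.
\end{equation}
We take $\kappa$ sufficiently large. The constants in $O(\cdot)$ below do not depend on it.

\subsubsection{Numbers of components}
Choose an integer $s\equiv-U\pmod{K(r+1)}$ with $U/(8r)\le s\le U/(4r)$, which is possible by \eqref{eq:big}. Then
\[
b=\frac{U-(2r+1)s}{r+1}
\]
is an integer and $b\ge U/(4r)$. We use $s$ switches and $b$ blocks, for a total of $U$ packets.

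\subsubsection{Ends and corners}
Let $\mathcal H$ be the graph of (F2) on $[K]$ if $K\ge K_0$, and the complete graph otherwise. It is $D$-regular with $4\le D=O(1)$. The pairs of ends are edges of $\mathcal H$, each used $w$ or $w+1$ times, where $w=\lfloor 2s/(DK)\rfloor$. Thus node $x$ is an end of $\beta_x=2s/K+O(1)$ switches. Put
\begin{equation}\label{eq:mu}
p=\frac r{K-2},\qquad p'=\frac{r(r-1)}{(K-2)(K-3)}\le p,\qquad \mu=wp\ge\frac{\kappa\Delta}{8D}.
\end{equation}

If $\rho>0$, some of the blocks are grouped into frames. In this case $r\ge3$ and $K\ge6$. Read node indices modulo $K$, and consider each ordered pair $(i,j)$ with $j-i\notin\{0,\pm1\}$. Let $z$ be the first of $2i-j,\,2i-j+1,\dots$ outside $\{i,i+1,j,j+1\}$. Let $z'$ be the first of $2j-i,\,2j-i+1,\dots$ outside $\{i,i+1,j,j+1,z\}$. We use $\rho$ frames on each of the corner lists
\begin{equation}\label{eq:corners}
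(i,z;j,z'),\quad(z,i+1;j,z'),\quad(i,z;z',j+1),\quad(z,i+1;z',j+1).
\end{equation}
Their four functions $\tau$ sum to $\tau(i,i+1;j,j+1)$.

This collection of lists is invariant under rotation of the nodes. Each pair of nodes occurs in only $O(1)$ lists. Indeed, the entries of a list are within $O(1)$ of $i$, $j$, $2i-j$ and $2j-i$, and any two of these linear forms have determinant $\pm1$, $\pm2$ or $\pm3$. The frames use at most $16\rho K^2\le U/(8r)$ blocks. The remaining blocks are called \emph{free}, and there are at least $U/(8r)$ of them.

\subsubsection{Approximate balance}
Choose each core, each free block and each set $\Omega$ uniformly at random, subject to the prescribed ends and corners. Consider the following counters:
\begin{itemize}
\item $\alpha_x$ and $\alpha_{xy}$, the numbers of cores containing $x$, and containing both $x$ and $y$;
\item $\alpha_{e,x}$, the number of switches with ends $e$ whose core contains $x$;
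\item $\gamma_x$ and $\gamma_{xy}$, the numbers of blocks containing $x$, and containing both $x$ and $y$;
\item $\gamma'_x$ and $\gamma'_{xy}$, the same counts for free blocks only.
\end{itemize}
Each component adds at most $4$ to each of $O(r^2)$ counters, so its contribution has Euclidean norm $O(r)$. By Lemma \ref{lem:round}, we can fix an outcome in which
\begin{equation}\label{eq:close}
\text{every counter is within $O(\Delta)$ of its mean.}
\end{equation}

\subsubsection{Exact balance}
Node $x$ stores $(2r-1)\alpha_x+r(\beta_x+\gamma_x)$ packets. The database is therefore balanced if, for all $x$,
\begin{equation}\label{eq:target}
\alpha_x=\frac{rs}K,\qquad \gamma_x=\frac{2s+(r+1)b}K-\beta_x.
\end{equation}
These targets are integers, since $rs\equiv-rU\equiv0$ and $2s+(r+1)b=U+s-2rs\equiv0$ modulo $K$. They have the correct sums $rs$ and $(r+1)b$. They are also within $O(1)$ of the means $\mathbb E\alpha_x=p(s-\beta_x)$ and $\mathbb E\gamma_x=(r+1)b/K$.

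As long as some $\alpha_x$ is above its target, some $\alpha_y$ is below its target. We then take a switch with $x\in A$ and $y\notin A\cup e$, and replace $x$ by $y$ in its core. We correct the $\gamma_x$ in the same way, using free blocks that contain $x$ but not $y$. Each node takes part in $O(\Delta)$ replacements. A replacement changes a counter by at most one, and only if the counter records membership of $x$ or of $y$. Hence \eqref{eq:close} holds throughout the process.

It remains to check that a suitable component always exists. The number of suitable switches is $\alpha_x-\alpha_{xy}-\sum_{e\ni y}\alpha_{e,x}$. At least $D(K-4)/2\ge K-3$ edges of $\mathcal H$ avoid $x$ and $y$, so the mean of this number is at least
\[
w(K-3)\,p\,\frac{K-2-r}{K-3}\ge\mu.
\]
The number of suitable free blocks is $\gamma'_x-\gamma'_{xy}$, whose mean is at least
\[
\frac U{8r}\cdot\frac{(r+1)(K-r-1)}{K(K-1)}\ge\frac{\kappa\Delta}8.
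\]
Both numbers stay positive by \eqref{eq:mu} and \eqref{eq:close}. The process thus ends with an $r$-balanced database that satisfies \eqref{eq:close}.

\subsubsection{Twisting}
For $0\le\ell\le K$, let $c_\ell\in\{0,\dots,\rho\}$ be the residue of $d\binom\ell2$ modulo $r-1$. By \eqref{eq:div}, $r-1$ divides both $d(K-1)=rN/K$ and $d\binom K2=rN/2$. Since $\binom{K-\ell}2-\binom\ell2=\binom K2-\ell(K-1)$, we get $c_{K-\ell}=c_\ell$. In particular, $c_0=c_1=c_{K-1}=c_K=0$.

For $1\le i<j\le K$, twist $c_{j-i}$ of the frames on each list in \eqref{eq:corners}. This completes the database, which remains $r$-balanced.

Let $k$ be the removed node, let $x$ be a survivor, and let $\ell\in[K-1]$ be congruent to $x-k$ modulo $K$. The function $\tau(i,i+1;j,j+1)$ equals $+1$ at $\{k,x\}$ when $\{i,j\}$ is $\{k,x\}$ or $\{k-1,x-1\}$. It equals $-1$ when $\{i,j\}$ is $\{k,x-1\}$ or $\{k-1,x\}$, and $0$ otherwise. By \eqref{eq:twist}, the twists change the gain of $x$ by
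\[
\theta_x=c_{\ell-1}-2c_\ell+c_{\ell+1}\equiv d\pmod{r-1}
\]
bits. We have $\sum_x\theta_x=0$ and $|\theta_x|\le2\rho$. Thus $x$ gains exactly $d$ bits if, ignoring the twists, it gains
\begin{equation}\label{eq:quota}
m_x=\frac{d-\theta_x}{r-1}=\frac d{r-1}+O(1)
\end{equation}
packets. The $m_x$ are integers with sum $rU/K$.

\subsection{Data Rebalancing for Node Addition}
Assign weight $1/(K+1)$ to each pair consisting of a bit and one of its holders. Each bit has total weight at most $1$. Each node has total weight $rN/(K(K+1))$, which is an integer by \eqref{eq:div}. By integrality of bipartite flows, there are disjoint sets $E_i\subseteq C_i$ of this size. Node $i$ sends $E_i$ to the new node and deletes it. The result is $r$-balanced, and $L_{add}=1$.

\subsection{Coded Data Rebalancing for Node Removal}
Let $k$ be removed. Ignoring the twists and the choices of ends, survivor $x$ gains
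\[
f_x=\gamma_{kx}+2\alpha_{kx}+\sum_{e\ni k}\alpha_{e,x}
\]
packets. The choices form a multigraph $M$ on $[K]-k$, in which each edge $e$ of $\mathcal H-k$ has multiplicity $\alpha_{e,k}=\mu+O(\Delta)$. We need an orientation of $M$ with in-degrees $m_x-f_x$. These numbers sum to $|E(M)|$, because $\sum_xf_x+|E(M)|$ counts the $rU/K$ packets of node $k$. Equivalently, the numbers
\[
\xi_x=f_x+\tfrac12\deg_M(x)-m_x
\]
sum to zero.

We first bound $\xi_x$. The contribution of a frame to $\mathbb E\gamma_{kx}$ lies in $[0,4]$ and depends only on how many of $k,x$ are corners. All nodes are corners equally often, and only $O(\rho)$ frames have both $k$ and $x$ as corners. So $\mathbb E\gamma_{kx}$ is independent of $x$ up to $O(\rho)$. Let $\iota_x=1$ if $\{k,x\}$ is an edge of $\mathcal H$, and $\iota_x=0$ otherwise. By \eqref{eq:close},
\[
\alpha_{kx}=wp'\Big(\frac{DK}2-2D+\iota_x\Big)+O(\Delta),
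\]
where the edges used $w+1$ times account for $O(Kp')=O(r)$. Both $\sum_{e\ni k}\alpha_{e,x}$ and $\deg_M(x)$ equal $(D-\iota_x)\mu+O(\Delta)$. Together with \eqref{eq:quota}, this gives
\[
\xi_x=\xi+\iota_x\big(2wp'-\tfrac32\mu\big)+O(\Delta)
\]
for some $\xi$ independent of $x$. Since $0\le wp'\le\mu$ and $\sum_x\xi_x=0$, we obtain $|\xi_x|\le\frac32\mu+O(\Delta)$. If $\mathcal H$ is complete, then $\iota_x$ is constant and $|\xi_x|=O(\Delta)$.

For $J\subseteq[K]-k$, let $\partial(J)$ be the number of edges of $M$ leaving $J$. The condition in (F3) is equivalent to
\begin{equation}\label{eq:cut}
\tfrac12\partial(J)\ge\sum_{x\in J}\xi_x.
\end{equation}
Put $u=\min(|J|,K-1-|J|)$. As the $\xi_x$ sum to zero, the right side is at most $u\max_x|\xi_x|$. If $K\ge K_0$, at least $5u$ edges of $\mathcal H$ leave the smaller side of the cut, and at most $u$ of them end at $k$. The left side is then at least $u(2\mu-O(\Delta))$. If $\mathcal H$ is complete, it is at least $u(\mu/2-O(\Delta))$. In both cases \eqref{eq:cut} follows from \eqref{eq:mu}, so the orientation exists.

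\subsection{Rebalancing Load}
In each switch whose core contains $k$, we give the core packet to the head of the corresponding edge. Every survivor then holds $rN/K+d=rN/(K-1)$ bits, and every bit has $r$ holders. All deliveries use Lemma \ref{lem:ex}, so $L_{rem}=\frac1{r-1}$. With $L_{add}=1$, this proves Theorem \ref{thm:main}(a).

\begin{remark}
The bound $N^*=O(rK^3)$ does not depend on the recent result (F1). Spencer's theorem \cite{Spe} gives signs with $\|\sum_i\pm v_i\|_\infty=O(\sqrt m)$ for any vectors in $[-1,1]^m$. As there are $O(K^2)$ counters, the case $\rho=0$ of the proof then goes through with $\Delta=K$.
\end{remark}

\section{Converse of Theorem \ref{thm:main} and Proof of Theorem \ref{thm:lower}}\label{sec:conv}
Both results follow from a converse to Lemma \ref{lem:ex}: every optimal scheme moves the data in a way that the XOR exchange could also handle.

\begin{lemma}\label{lem:rigid}
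Let $r\ge3$. Suppose that node $k$ is removed from a database with replication factor $r$, and that a target with replication factor $r$ is reached with at most $|C_k|/(r-1)$ broadcast bits.
\begin{enumerate}
\item[(i)] Each bit of $C_k$ keeps its surviving holders and gains one more. All other bits keep their replica sets.
\item[(ii)] For an $r$-set $Q$ of survivors and $j\in Q$, let $d_j(Q)$ count the bits whose replica set changes from $Q-j+k$ to $Q$. Then $a(Q)=\sum_{j\in Q}d_j(Q)/(r-1)$ is an integer, and $a(Q)\ge\max_jd_j(Q)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let the file be uniformly random. Put $V=[K]-k$ and $X_S=(X_i:i\in S)$. For the bit $W_n$, let $T_n$ be the set of its new holders, and let $Q_n$ consist of $T_n$ and its surviving old holders. Then $|Q_n|\ge r$. For $S\subseteq V$, define
\[
Y_S=\{W_n:Q_n\not\subseteq S\},\qquad D_i(S)=\{W_n:Q_n\subseteq S,\ i\in T_n\},
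\]
\[
f(S)=H(X_V\mid Y_S),\qquad g(S)=\sum_{n:\,Q_n\subseteq S}\frac{|T_n|}{|Q_n|-1}.
\]
For $i\in S$ we have $Y_{S-i}=Y_S\cup C_i\cup D_i(S)$. The bits of $D_i(S)$ lie outside $Y_S\cup C_i$ and are determined by $(X_V,C_i)$. Hence
\begin{align}
f(S)&=H(X_i\mid Y_S)+H(X_V\mid X_i,Y_S)\notag\\
&\ge H(X_i\mid Y_S)+H(X_V\mid C_i,Y_S)\label{eq:ineq1}\\
&=H(X_i\mid Y_S)+|D_i(S)|+f(S-i).\notag
\end{align}
For $i\notin S$, the message $X_i$ is a function of $Y_S$. Therefore
\begin{equation}\label{eq:ineq2}
\sum_{i\in S}H(X_i\mid Y_S)\ge f(S).
\end{equation}
Summing over $i\in S$ gives $(|S|-1)f(S)\ge\sum_{i\in S}(|D_i(S)|+f(S-i))$. The function $g$ satisfies this relation with equality, since a bit with $Q_n\subseteq S$ contributes $|T_n|+(|S|-|Q_n|)\frac{|T_n|}{|Q_n|-1}$ to the right side. Thus $\sigma=f-g$ satisfies
\begin{equation}\label{eq:slack}
(|S|-1)\,\sigma(S)\ge\sum_{i\in S}\sigma(S-i).
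\end{equation}
Since $\sigma(S)=0$ for $|S|<r$, it follows that $\sigma\ge0$.

A bit of $C_k$ has $|T_n|\ge1$. It contributes $|T_n|/(r-2+|T_n|)\ge1/(r-1)$ to $g(V)$, with equality only if $|T_n|=1$. By hypothesis,
\[
\frac{|C_k|}{r-1}\ge H(X_V)=f(V)\ge g(V)\ge\frac{|C_k|}{r-1}.
\]
So $|T_n|=1$ on $C_k$ and $T_n=\emptyset$ elsewhere, which proves (i). Also $\sigma(V)=0$, and then \eqref{eq:slack} forces $\sigma(S)=0$ for all $S$. Hence \eqref{eq:ineq1} and \eqref{eq:ineq2} are equalities.

Take $S=Q$ and condition on any value of $Y_Q$. Equality in \eqref{eq:ineq2} says that the $X_j$, $j\in Q$, are independent. Equality in \eqref{eq:ineq1} says that $X_{Q-i}$ is independent of $C_i$ given $X_i$. Together these make $X_{Q-i}$ independent of $C_i$.

Once $C_i$ is also fixed, the only undetermined bits are the $d_i(Q)$ bits of $D_i(Q)$. Decodability makes $X_{Q-i}$ an injective function of them. Therefore $X_{Q-i}$ is uniform on $2^{d_i(Q)}$ values, for every $i\in Q$. By independence, each $X_j$ is uniform on $2^{x_j}$ values for some integer $x_j\ge0$, and $\sum_{j\ne i}x_j=d_i(Q)$. Summing over $i$ gives $a(Q)=\sum_jx_j$, which proves (ii).
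\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
The storage sizes $rN/K$ and $rN/(K\pm1)$ are integers, and so is the removal traffic $rN/(K(r-1))$. This gives the first three conditions in \eqref{eq:div}, and shows that $r-1$ divides $N$. The fourth condition is trivial for $r=2$, so let $r\ge3$.

Remove a node $k$. By Lemma \ref{lem:rigid}(i), survivor $j$ gains $\sum_{Q\ni j}d_j(Q)=d$ bits, where $d=rN/(K(K-1))$. By part (ii),
\[
|C_k\cap C_j|=\sum_{Q\ni j}\big((r-1)a(Q)-d_j(Q)\big)\equiv-d\pmod{r-1}.
\]
Summing over all pairs $\{k,j\}$ gives $N\binom r2\equiv-d\binom K2=-rN/2\pmod{r-1}$. The left side is a multiple of $r-1$, so $2(r-1)$ divides $rN$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Put $m=r-t\ge\max(t,2)$ and $\eta=\frac{m-1}{m+1}$. We prove the following claim by induction on $u=0,\dots,t$. In a $u$-robust database, let $R$ be a set of $m+u$ nodes contained in some replica set. Let $\mathcal Z$ be the family of $u$-sets of the form $R\setminus S$, with $S$ a replica set. Then
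\[
|\mathcal Z|\ge\eta^u\binom{m+u}u.
\]

For $u=0$, the family $\mathcal Z$ contains the empty set. Let $u\ge1$, and remove any $k\in R$. By Lemma \ref{lem:rigid}(i), $R-k$ lies in a replica set of the $(u-1)$-robust target. Call $(Z,k)$ \emph{marked} if $|Z|=u-1$ and $Z=(R-k)\setminus Q$ for a replica set $Q$ of this target. By induction there are at least $(m+u)\eta^{u-1}\binom{m+u-1}{u-1}$ marked pairs.

Fix a $(u-1)$-set $Z\subseteq R$. Let $n(Z)\le m+1$ be the number of marked pairs $(Z,k)$, and let $e(Z)$ be the number of members of $\mathcal Z$ containing $Z$. Consider a marked pair $(Z,k)$ with witness $Q$.
\begin{itemize}
\item If $Q$ is an original replica set, then $Z+k\in\mathcal Z$.
\item Otherwise $a(Q)>0$, so Lemma \ref{lem:rigid}(ii) gives $d_j(Q)>0$ for all but at most one $j\in Q$. Thus $Q-j+k$ is an original replica set for at least $m-1$ of the $m$ nodes $j\in R\cap Q$. For each of them, $Z+j\in\mathcal Z$.
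\end{itemize}
It follows that $e(Z)\ge\min(n(Z),m-1)\ge\eta\,n(Z)$. Summing over $Z$,
\[
u|\mathcal Z|=\sum_Ze(Z)\ge\eta^u(m+u)\binom{m+u-1}{u-1}=u\,\eta^u\binom{m+u}u.
\]
This proves the claim. Now take $u=t$ and let $R$ be a replica set. The quantity $\eta^m$ increases with $m\ge2$, so $\eta^t\ge\eta^m\ge\frac19$, and the theorem follows.
\end{IEEEproof}

\section{Achievability of Theorem \ref{thm:inv}}\label{sec:inv}
\subsection{A family of distributed databases}
Put $P=\lfloor(r-1)/h\rfloor\ge r/(2h)$, and let $I_l=\{(l-1)P+1,\dots,lP\}$ for $l\in[h]$. For an integer vector $g=(g_1,\dots,g_h)$, write $G_l=g_1+\dots+g_l$ and $G_0=0$. Let
\[
\Gamma_K=\{g:\ 0\le g_l<q^l\text{ for all }l,\ \ G_h\le K-r\}.
\]
Arrange the nodes on a cycle. The database $\mathcal D_K$ has one subfile for each \emph{label} $(a,p,g)$, where $a$ is a node, $p\in I_1\times\dots\times I_h$ and $g\in\Gamma_K$.

The \emph{arc} of the label consists of $r+G_h$ consecutive nodes starting at $a$, numbered from $1$. Its \emph{gap} $l$ consists of the nodes numbered $p_l+G_{l-1}+1,\dots,p_l+G_l$. The holders are the $r$ nodes of the arc outside the gaps. Thus gap $l$ has $g_l$ nodes and follows the $p_l$-th holder.

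The database is $r$-balanced by rotational symmetry. The number of subfiles is $F_K=KP^h|\Gamma_K|$, which increases with $K$. Since $|\Gamma_K|\le r^h$, we have $F_K\le Kr^{2h}$ and $\operatorname{lcm}(F_{K-1},F_K,F_{K+1})\le K^3r^{4h}$.

Now delete a node $k$ from the cycle. The \emph{rank} of a label on the smaller cycle is the number of its holders met in going from $a$ to the former position of $k$. A label not held by $k$ has a \emph{contraction} on the smaller cycle with the same holders. To obtain it, reduce $g_l$ by one if $k$ is in gap $l$, and change nothing if $k$ is outside the arc. The contraction has rank $p_l$ in the first case and rank $r$ in the second. The rank identifies the case, so contraction is injective.

\subsection{Data Rebalancing for Node Addition}
Insert the new node anywhere in the cycle. Each subfile of $\mathcal D_{K+1}$ not held by the new node takes its bits from its contraction in $\mathcal D_K$. This needs no communication, since contraction is injective, preserves the holders, and leads to a larger subfile. The remaining $rN/(K+1)$ bits are broadcast uncoded and fill the subfiles held by the new node. Hence $L_{add}=1$.

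\subsection{Coded Data Rebalancing for Node Removal}
\subsubsection{Updating the gap lengths}
The \emph{level} of $g$ is the least $i$ with $g_i\ge q^{i-1}$, or $h+1$ if there is none. For $g$ of level $i\le h$, define
\[
g'_l=\begin{cases}g_l+q^l-q^{l-1},&l<i,\\ g_i-q^{i-1},&l=i,\\ g_l,&l>i.\end{cases}
\]
Then $\delta_l=G'_l-G_l$ equals $q^l-1$ for $0\le l<i$, and $-1$ for $l\ge i$. In particular, $g'\in\Gamma_{K-1}$. The map $g\mapsto g'$ is injective, because $i$ is the least index with $g'_i<q^i-q^{i-1}$.

\subsubsection{Re-indexing}
Consider a label of level $i$ whose $z$-th holder is the removed node $k$. Put $\varepsilon_l=q^l$ for $l\le i$, and $\varepsilon_l=1$ for $l>i$. Call the label \emph{good} if $i\le h$, $1<z<r$, and each $p_l$ is at distance more than $\varepsilon_l$ from $z$ and from both endpoints of $I_l$. The other labels held by $k$ are \emph{bad}. We map a good label to $(a,p',g')$, where
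\begin{equation}\label{eq:shift}
p'_l=p_l-\delta_{l-1}-\mathbb I(z<p_l).
\end{equation}
Since $|p'_l-p_l|\le\varepsilon_l$, we have $p'_l\in I_l$. The new arc is the old arc without $k$. By \eqref{eq:shift}, each gap starts at the same place as before, and only gap $i$ becomes shorter. So every new holder is an old holder or a node of the old gap $i$.

We check that this map and contraction are jointly injective. Set $p_0=p'_0=0$ and $p_{h+1}=p'_{h+1}=r$. Choose $m$ with $p_m<z<p_{m+1}$, and put $y=z-1-\delta_m$. We claim that
\begin{equation}\label{eq:rank}
p'_m<y<p'_{m+1}.
\end{equation}
For $m\ge1$, we have $y-p'_m=z-p_m-1-(g'_m-g_m)>0$, since $g'_m-g_m\le\varepsilon_m-1$. For $m=0$, we have $y=z-1>0$. In all cases $p'_{m+1}-y=p_{m+1}-z>0$. This proves \eqref{eq:rank}.

Exactly $z-1+G_m=y+G'_m$ nodes of the arc precede $k$, so the image has rank $y$. By \eqref{eq:rank}, the image is not a contraction. Its rank determines $m$, and $g'$ determines $g$. Then \eqref{eq:shift} determines $p$, which proves joint injectivity.

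Each good subfile, and each subfile not held by $k$, becomes part of the subfile of $\mathcal D_{K-1}$ to which its label is mapped. There is room, because $F_{K-1}\le F_K$. The bits of the bad subfiles fill the remaining space. It therefore suffices to deliver each good subfile to the nodes of its gap $i$, and each bad subfile to all survivors.

\subsubsection{Transmissions}
For each $g$, node $k$ holds $rP^h$ subfiles, one for each pair $(z,p)$. We measure the cost for $g$ relative to this amount.

Suppose first that $g$ has level $i\le h$. Group the good labels by $a$, by $(p_l:l\ne i)$, and by $p_i$ modulo $q^i$. Within a group, the arc and the gaps other than $i$ coincide, while the gaps $i$ are pairwise disjoint. A node in gap $i$ of one label thus holds all other subfiles of the group. Node $a\ne k$ holds the whole group and broadcasts its XOR.

At most $r+G_h<3r$ choices of $a$ put $k$ in the arc. So there are at most $3rP^{h-1}q^i$ groups, and their relative cost is at most $3q^i/P$. The fraction of bad labels is at most $2/r+\sum_l(4\varepsilon_l+3)/P$, and we send these subfiles uncoded. The relative cost at level $i$ is therefore
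\begin{equation}\label{eq:cost1}
O\big((q^i+h)/P\big).
\end{equation}

Suppose next that $g$ has level $h+1$, and put $t=K-r$. For fixed $p$, the $r$ labels held by $k$ are rotations of each other. The non-holders of such a label form at most $h+1$ intervals of total length $t$. This set meets fewer than $2(h+1)t$ of its rotations. Greedy colouring therefore splits the $r$ labels into at most $2(h+1)t$ classes, in each of which every node lacks at most one subfile.

For each class, a fixed survivor sends the XOR of the subfiles it holds. If it lacks one, a surviving holder sends that one uncoded. All survivors then know the whole class. We could also send everything uncoded, so the relative cost is at most
\begin{equation}\label{eq:cost2}
\min\big(1,\ 4(h+1)t/r\big).
\end{equation}

\subsection{Rebalancing Load}
\begin{lemma}\label{lem:levels}
The fraction of vectors in $\Gamma_K$ of level $i$ is at most $q^{1-i}$ for $i\le h$. For level $h+1$ it is at most $(h+1)/\min(q^h,t)$.
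\end{lemma}
\begin{IEEEproof}
Put $g_{h+1}=t-G_h$ and fix $i\in[h+1]$. Take $g$ of level at least $i$ and an integer $0\le n<\min(q^{i-1},g_i+1)$. Write $n=\sum_{l<i}n_lq^{l-1}$ in base $q$. Add $n_lq^{l-1}$ to $g_l$ for each $l<i$, and subtract $n$ from $g_i$. The result lies in $\Gamma_K$. It determines $(g,n)$, because $g_l<q^{l-1}$ for $l<i$. Hence
\[
\sum_{g\text{ of level}\,\ge i}\min(q^{i-1},g_i+1)\le|\Gamma_K|.
\]
A vector of level $i\le h$ contributes $q^{i-1}$, which gives the first bound. For the second, add the $h+1$ inequalities. A vector of level $h+1$ contributes at least $G_h+\min(q^h,t-G_h)\ge\min(q^h,t)$ to the total.
\end{IEEEproof}

The removal load is the average of the relative costs over $g\in\Gamma_K$. By \eqref{eq:cost1}, \eqref{eq:cost2} and Lemma \ref{lem:levels},
\[
L_{rem}\le O\Big(\frac{hq}P\Big)+\max\Big(\frac{h+1}{q^h},\ \frac{4(h+1)^2}r\Big)=O\Big(\frac{h^2q}r\Big),
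\]
where we used $P\ge r/(2h)$ and $q^h\ge r/q$. This proves Theorem \ref{thm:inv}.

\appendices
\section{Data Exchange and Rounding}
\begin{IEEEproof}[Proof of Lemma \ref{lem:ex}]
Since $\sum_{i\ne j}(a-d_i)=d_j$, the bits wanted by $j$ can be split into parts $B_{j,i}$ of length $a-d_i$, for $i\in Q-j$. Node $i$ broadcasts $\bigoplus_{j\ne i}B_{j,i}$. Node $j$ knows every term except $B_{j,i}$, and so recovers it. The total length is $\sum_i(a-d_i)=a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:round}]
We follow the binary rounding of \cite{LSV}. For large $L$, replace the distributions by ones on the same sets whose probabilities are multiples of $2^{-L}$, changing the total mean by at most $R$.

Suppose that all probabilities are multiples of $2^{-l}$, with $l\ge1$. For each $i$, an even number of values of $Z_i$ have a probability that is an odd multiple of $2^{-l}$. Pair these values, and in each pair move mass $2^{-l}$ from one value to the other. The difference within a pair has norm at most $2R$. By (F1), the directions can be chosen so that each coordinate of the total mean changes by $O(2^{-l}R)$. All probabilities are now multiples of $2^{-l+1}$.

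After the steps $l=L,\dots,1$, every distribution is a point mass, and the accumulated change is $O(R)$.
\end{IEEEproof}

\end{document}
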